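# A Space Dilation Modification of Generalized Linear Programming with a Nearly Optimal Number of Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Lagrangian dual of a problem with $m\ge 2$ inequality constraints, continuous data on a compact set, and a known Slater point. We give a randomized ascent algorithm whose direction finding problems are linear programs over level sets of the cutting plane approximation. An iteration averages the solutions of $O(m^2\log m)$ such programs with Gaussian objectives, solves one Lagrangian subproblem, and stretches the Gaussian along the new subgradient.

Scale the constraints by the slacks of the Slater point, and let $G$ bound the norms of the subgradients. The expected number of iterations needed to certify accuracy $\varepsilon$ is then $O(m\log m\,\log(2+G/\varepsilon))$. For small $\varepsilon$, this is within a factor $O(\log m)$ of the number of subproblems that any method needs in the worst case. If the subgradients lie within distance $G_r$ of an unknown $r$-dimensional subspace, the same algorithm needs $O(1+r+G_r/\varepsilon)$ iterations in expectation, up to logarithmic factors. The bounds assume exact arithmetic and count subproblems rather than running time.

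## 1. INTRODUCTION

Hearn and Lawphongpanich (1987) observed that successive dual iterates of generalized linear programming (GLP) define an ascent direction wherever the dual function $L$ is differentiable. The paper from which we start, called the source paper below, places this direction in a larger class. A member of the class maximizes a subgradient over a level set of $L$, or of an approximation to $L$, and is followed by a line search. The aim is to converge faster than GLP while keeping the direction finding problem linear, but no rate is given. GLP itself can need a number of iterations exponential in the number $m$ of multipliers (Nesterov, 2004, Section 3.3).

We show that linear programs over these level sets suffice for a nearly optimal number of subproblems. We replace the subgradient in the objective by a Gaussian vector and average the solutions. The subgradient is used instead to stretch the Gaussian.

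Assume that a Slater point is known and that the constraints are scaled as in Section 2. Let $G_r$ be the least distance within which all subgradients lie of some $r$-dimensional subspace, and let $G=G_0$. The algorithm certifies accuracy $\varepsilon$ after an expected number of iterations at most

$$1+20\ln(8m)\,\min_{0\le r\le m}\Big\{\,r\ln\Big(1+\frac{2\omega G}{r\varepsilon}\Big)+\frac{2\omega G_r}{\varepsilon}\Big\},\tag{1.1}$$

where $\omega\le\sqrt{2\ln(m+1)}$ and the first term in braces is zero for $r=0$. It needs no knowledge of $r$, $G_r$ or the subspace.

The closest earlier work is that of Martínez-Rubio and Guzmán (2026). They average solutions of linear programs with a fixed Gaussian law over bundle level sets, which estimates the Steiner point. On the $\ell_1$ ball this takes $\tilde O(G/\varepsilon)$ oracle calls, a rate established by Bullins et al. (2026). It improves on the $O(G^2/\varepsilon^2)$ bound for the level method of Lemaréchal, Nemirovskii and Nesterov (1995). Loginov et al. (2026) treat smooth functions in the same geometry. The use of Steiner points for nested sets comes from Bubeck et al. (2020). In column generation, averaging dual solutions for random objectives was proposed as a heuristic by Rousseau, Gendreau and Feillet (2007).

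Bounds of order $m\log(1/\varepsilon)$ are classically obtained from volumes or barriers. Examples are the center of gravity (Levin, 1965; Newman, 1965; Bertsimas and Vempala, 2004), the inscribed ellipsoid (Tarasov, Khachiyan and Erlikh, 1988) and the volumetric center (Vaidya, 1996; Jiang et al., 2020). Our stretching step is the space dilation of Shor (1970). In the ellipsoid method its coefficient is $1+\Theta(1/m)$, which leads to order $m^2\log(1/\varepsilon)$ iterations (Shor, 1977). The new ingredient here is Theorem 3.1. It shows that a cut through the Steiner point permits the much larger coefficient $1+\Theta(1/\log m)$.

Up to logarithms, the cases $r=0$ and $r=m$ of (1.1) recover these two kinds of bounds with a single algorithm. Intermediate values of $r$ can beat both by a polynomial factor, and we know of no earlier algorithm with this guarantee. For example, if $G_r\le(r+1)^{-s}$ for all $r$, then (1.1) is $\tilde O(\varepsilon^{-1/(1+s)})$ with only logarithmic dependence on $m$. This exponent is optimal.

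Section 2 fixes the notation. Section 3 introduces the direction finding problems and proves the geometric inequality. Section 4 contains the algorithm, its rate of convergence, and two lower bounds.

## 2. PRELIMINARIES

The primal problem is

$$\text{P1:}\qquad \min\{f(x):\ g(x)\le b,\ x\in X\},$$

where $X$ is compact and $f:X\to\mathbb R$ and $g:X\to\mathbb R^m$ are continuous. Throughout, a point $x_0\in X$ with $g(x_0)<b$ is known. Put $\ell(x,v)=f(x)+v\cdot[g(x)-b]$. The subproblem and the dual are

$$\text{S1:}\quad L(u)=\min\{\ell(x,u):x\in X\},\qquad\qquad \text{D1:}\quad L^*=\max\{L(u):u\ge0\}.$$

We write $X(u)$ for the solution set of (S1) and $|\cdot|$ for the Euclidean norm.

For a finite set $M\subseteq X$ containing $x_0$, let $L_M(v)=\min\{\ell(x,v):x\in M\}$. The master problem of GLP and its linear programming dual are

$$\text{M1:}\qquad w(M)=\max\{L_M(v):v\ge0\},$$

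$$\text{M2:}\qquad w(M)=\min\Big\{\sum_{x\in M}\pi_xf(x):\ \sum_{x\in M}\pi_xg(x)\le b,\ \sum_{x\in M}\pi_x=1,\ \pi\ge0\Big\}.$$

For $u\ge0$ we have $L(u)\le L^*\le w(M)$. We say that $(u,M)$ *certifies accuracy $\varepsilon$* if $w(M)-L(u)\le\varepsilon$. Both $u$ and the solution of (M2) then have values within $\varepsilon$ of $L^*$.

All solutions of (D1) lie in the simplex

$$U=\{v\ge0:\ \ell(x_0,v)\ge L(0)\}.$$

The problem is *normalized* if $\sum_iv_i\le1$ on $U$. This holds trivially when $f(x_0)=L(0)$. Otherwise it is achieved by multiplying the $i$-th constraint by $[f(x_0)-L(0)]/[b_i-g_i(x_0)]$.

Finally, for $0\le r\le m$ define

$$G_r=\min_{\dim E=r}\ \max_{x\in X}\ \operatorname{dist}(g(x)-b,\,E),$$

where $E$ ranges over linear subspaces. Let $G=G_0$. Let $\rho$ be the least $r$ with $G_r=0$, so that $1\le\rho\le m$.

## 3. A CLASS OF RANDOM DIRECTION FINDING PROBLEMS

Given a point $u$, a level $\alpha$ and some $x\in X(u)$, the direction finding problem of the source paper with the approximation $L_M$ is

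$$\text{DF1:}\qquad \max\{[g(x)-b]\cdot(v-u):\ L_M(v)\ge\alpha,\ v\ge0\}.$$

We keep its feasible region and change its objective. For a nonsingular matrix $B$ and a standard Gaussian vector $\xi\in\mathbb R^m$, consider

$$\text{DF2:}\qquad \max\{(B\xi)\cdot(v-u):\ L_M(v)\ge\alpha,\ v\ge0\}.$$

This is a linear program with one constraint for each element of $M$.

For a nonempty compact convex set $P\subset\mathbb R^m$, let $h_P(\xi)=\max_{v\in P}\xi\cdot v$. For almost every $\xi$ the maximizer $v_P(\xi)$ is unique and equals $\nabla h_P(\xi)$. The *Gaussian width* and the *Steiner point* of $P$ are

$$W(P)=\mathbb E\,h_P(\xi),\qquad s(P)=\mathbb E\,v_P(\xi).$$

If $P$ is the feasible region of (DF2) and $v$ is its solution, then $B^{\top}v=v_{B^{\top}P}(\xi)$. Thus averaging solutions of (DF2) estimates a Steiner point in the coordinates given by $B^{\top}$.

The width is monotone under inclusion and invariant under translation, and $s$ commutes with translation. A segment of length $D$ has width $D/\sqrt{2\pi}$, so

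$$\operatorname{diam}P\le\sqrt{2\pi}\,W(P).\tag{3.1}$$

We put $\omega=W(U)$. For a normalized problem,

$$\omega\le\mathbb E\max(0,\xi_1,\dots,\xi_m)\le\sqrt{2\ln(m+1)}.$$

Stretching a set by a factor $a$ in one direction can multiply its width by $a$. The next theorem shows that almost all of this increase disappears if the set is first cut through its Steiner point. Without the stretching, an estimate of this kind follows from Lemma 3.2 of Bubeck et al. (2020).

**Theorem 3.1:** Let $P'\subseteq P$ be nonempty compact convex sets, let $c$ be a unit vector, and suppose that $c\cdot v\ge\beta$ on $P'$. For $T\ge2$ put

$$\mu=\frac1{2T},\qquad a=1+\mu^2,\qquad A=I+(a-1)cc^{\top}.$$

Then

$$W(AP')\le\Big(1+\frac{e^{-T^2/2}}{2T^2}\Big)W(P)-\mu\,[\beta-c\cdot s(P)].$$

**Proof:** Raising $\beta$ strengthens the claim, so we may take $\beta=\min_{v\in P'}c\cdot v$. After a translation, $0\in P'$ and $\beta=0$.

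Write $\xi=\eta+tc$, where $\eta\perp c$ and $t$ is a standard normal variable independent of $\eta$. Fix $\eta$ and define

$$F(t)=h_P(\eta+tc),\qquad \bar F(t)=\inf_{t'\ge t}F(t').$$

The function $F$ is convex, Lipschitz and nonnegative. Let $F'_+$ and $F'_-$ be the positive and negative parts of its derivative. By convexity, $\bar F'=F'_+$ almost everywhere, and

$$F(t)-\bar F(t)=\int_t^\infty F'_-(y)\,dy.$$

Since $c\cdot v\ge0$ on $P'$, the function $t\mapsto h_{P'}(\eta+tc)$ is nondecreasing. It is at most $F$, hence at most $\bar F$. Therefore

$$h_{AP'}(\xi)=h_{P'}(\eta+atc)\le\bar F(at).\tag{3.2}$$

Let $\varphi$ be the standard normal density and $Q$ its upper tail. Fubini's theorem, applied to $\bar F(at)-\bar F(t)$ and to $F(t)-\bar F(t)$, gives

$$\mathbb E_t\bar F(at)-\mathbb E_tF(t)=\int F'_+(y)\,[Q(y/a)-Q(y)]\,dy-\int F'_-(y)\,Q(-y)\,dy.\tag{3.3}$$

We compare the two weights in (3.3) with $\mu\varphi(y)$.

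The first weight is nonpositive for $y\le0$. For $y>0$ it is at most $(a-1)\,y\,\varphi(y/a)$. For $0<y\le T$,

$$\frac{\varphi(y/a)}{\varphi(y)}=e^{y^2(1-a^{-2})/2}\le e^{T^2(a-1)}=e^{1/4}<1.3.$$

Using $a-1=1/(4T^2)$ and $a\le17/16$, we obtain

A) $\ Q(y/a)-Q(y)\le\mu\varphi(y)$ for all $y\le T$;

B) $\ \displaystyle\int_T^\infty[Q(y/a)-Q(y)]\,dy\le(a-1)a^2\varphi(T/a)\le\frac{\varphi(T)}{2T^2}$.

For the second weight, recall that the Mills ratio $Q/\varphi$ is decreasing on $\mathbb R$. Its value at $T$ lies between $T/(1+T^2)$ and $1/T$. Hence

C) $\ Q(-y)\ge\mu\varphi(y)$ for all $y\ge-T$;

D) $\ \displaystyle\int_{-\infty}^{-T}\mu\varphi(y)\,dy\le\frac{\varphi(T)}{2T^2}$.

The values of $F'$ lie in the interval $\{c\cdot v:v\in P\}$, which contains $0$. So $\sup F'_++\sup F'_-\le\operatorname{diam}P$. Inserting (A)–(D) in (3.3) yields

$$\mathbb E_t\bar F(at)-\mathbb E_tF(t)\le\mu\,\mathbb E_tF'(t)+\frac{\varphi(T)}{2T^2}\operatorname{diam}P.$$

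Now average over $\eta$. Since $F'(t)=c\cdot v_P(\xi)$ almost surely, (3.2) gives

$$W(AP')\le W(P)+\mu\,c\cdot s(P)+\frac{\varphi(T)}{2T^2}\operatorname{diam}P,$$

and (3.1) completes the proof. ∎

## 4. An Ascent Algorithm and its Rate of Convergence

The algorithm takes a tolerance $\varepsilon\ge0$. Its other parameters depend only on $m$:

$$\Lambda=\ln(8m),\qquad a=1+\frac1{8\Lambda},\qquad N=\lceil128\pi m^2\Lambda\rceil.$$

**An Ascent Algorithm with Space Dilation**

**Step 0.** Choose a finite $M_1\subseteq X$ containing $x_0$. Set $u_1=0$, $B_1=I$ and $k=1$, and compute $L(0)$.

**Step 1.** (Direction finding) Let
$$P_k=\{v\ge0:\ L_{M_k}(v)\ge L(u_k)+\varepsilon\}.$$
If $P_k$ is empty, stop with $(u_k,M_k)$. Otherwise solve (DF2) over $P_k$, with $B=B_k$, for $N$ fresh independent Gaussian vectors. Let $z_k$ be the average of the solutions.

**Step 2.** (Ascent) Find $u_{k+1}\ge0$ and $x_k\in X$ such that
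$$L(u_{k+1})\ge\max\{L(u_k),\ \ell(x_k,z_k)\}.\tag{4.1}$$
Let $M_{k+1}$ be a finite subset of $X$ containing $M_k\cup\{x_k\}$, and put $g_k=g(x_k)-b$. If $g_k=0$, stop with $(u_{k+1},M_{k+1})$.

**Step 3.** (Dilation) Put
$$q_k=1/|B_k^{-1}g_k|,\qquad c_k=q_kB_k^{-1}g_k,\qquad B_{k+1}=B_k\,[I+(a-1)c_kc_k^{\top}].$$
Increase $k$ by one and return to Step 1.

Step 2 can be carried out in either of the following ways.

(i) *One subproblem.* Take any $x_k\in X(z_k)$, and let $u_{k+1}$ be the better of $u_k$ and $z_k$.

(ii) *Line search,* for finite $X$. Let $u_{k+1}$ maximize $L$ on the segment from $u_k$ to $z_k$. The derivative of $L$ at $u_{k+1}$ in the direction $z_k-u_{k+1}$ is nonpositive. So some $x_k\in X(u_{k+1})$ satisfies (4.1).

If $X$ is finite, $\varepsilon>0$ and $X(u_k)\subseteq M_k$, then $[g(x)-b]\cdot(z_k-u_k)\ge\varepsilon$ for all $x\in X(u_k)$. In that case $z_k-u_k$ is an ascent direction. The analysis uses only (4.1), and the choices in Step 2 may depend on all samples drawn so far.

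Both stopping rules certify accuracy $\varepsilon$. If $P_k$ is empty, then $w(M_k)<L(u_k)+\varepsilon$. If $g_k=0$, then $w(M_{k+1})\le f(x_k)\le L(u_{k+1})$.

Call iteration $k$ *complete* if its Step 3 is executed and $P_{k+1}$ is nonempty. For the analysis, set $q_k=0$ for every other $k$. Let $W_k=W(B_k^{\top}P_k)$, with $W_k=0$ if $P_k$ is empty or is never formed. Since $P_1\subseteq U$, we have $W_1\le\omega$. Put

$$T=\sqrt{2\Lambda},\qquad \mu=\frac1{2T},\qquad \kappa=\frac1{16m\Lambda},\qquad \nu=\sqrt{a^2-1}.$$

Then $T>2$, $a=1+\mu^2$ and $\nu\le\frac32\mu$. The two lemmas below control the quantity

$$Y_k=\nu\sum_{j=1}^k(1+\kappa)^{-j}q_j$$

from above and from below.

**Lemma 4.1:** For every $k\ge1$,
$$\mathbb E\,W_k\le(1+\kappa)^{k-1}\omega\qquad\text{and}\qquad\varepsilon\,\mathbb E\,Y_k\le2\omega.$$

**Proof:** Condition on the history before the samples of iteration $k$, and suppose that $P_k$ is nonempty. Let $C=B_k^{\top}P_k$ and $\delta_k=|B_k^{\top}z_k-s(C)|$.

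The point $B_k^{\top}z_k$ is the average of $N$ independent copies of $v_C(\xi)$. By (3.1), each copy has total variance at most $(\operatorname{diam}C)^2/2\le\pi W_k^2$. So the conditional expectation of $\mu\delta_k$ is at most

$$\mu W_k\sqrt{\pi/N}\le\kappa W_k/2.\tag{4.2}$$

Suppose that iteration $k$ is complete. We have $P_{k+1}\subseteq P_k$. By (4.1), every $v\in P_{k+1}$ satisfies $g_k\cdot(v-z_k)\ge\varepsilon$. Since $B_kc_k=q_kg_k$, it follows that

$$c_k\cdot B_k^{\top}v\ \ge\ c_k\cdot B_k^{\top}z_k+\varepsilon q_k\ \ge\ c_k\cdot s(C)+\varepsilon q_k-\delta_k.$$

Apply Theorem 3.1 with $P=C$, $P'=B_k^{\top}P_{k+1}$ and $c=c_k$. Here $AP'=B_{k+1}^{\top}P_{k+1}$ and $e^{-T^2/2}/(2T^2)=\kappa/2$. Thus

$$W_{k+1}+\mu\varepsilon q_k\le(1+\kappa/2)W_k+\mu\delta_k.$$

This also holds if the iteration is not complete, because the left side is then zero. After the algorithm stops, $W_k$, $W_{k+1}$ and $q_k$ all vanish. With (4.2) we conclude that

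$$\mathbb E\,[W_{k+1}+\mu\varepsilon q_k]\le(1+\kappa)\,\mathbb E\,W_k.$$

The first claim follows by induction. For the second, multiply by $(1+\kappa)^{-k}$ and sum. This gives $\varepsilon\,\mathbb E\,Y_k\le(\nu/\mu)\,\omega\le2\omega$. ∎

The next lemma adapts the usual determinant argument for space dilation methods.

**Lemma 4.2:** If iterations $1,\dots,k$ are complete, then for $0\le r\le m$,

$$\frac{k}{20\Lambda}\le r\ln\Big(1+\frac{GY_k}{r}\Big)+G_rY_k.$$

**Proof:** Let $H_j=B_jB_j^{\top}$. Step 3 gives

$$H_{j+1}=H_j+\nu^2q_j^2\,g_jg_j^{\top},\qquad\det H_{j+1}=a^2\det H_j.$$

Let $Z$ be the matrix with columns $\nu(1+\kappa)^{-j}q_jg_j$ for $j=1,\dots,k$. Let $\sigma_1\ge\dots\ge\sigma_m$ be its singular values, padded with zeros. Then $H_{k+1}\preceq(1+\kappa)^{2k}(I+ZZ^{\top})$. Taking determinants and using $1+\sigma^2\le(1+\sigma)^2$, we get

$$k\,(\ln a-m\kappa)\le\sum_{i=1}^m\ln(1+\sigma_i).\tag{4.3}$$

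Since $\Lambda>2$,

$$\ln a-m\kappa\ge\frac1{8\Lambda+1}-\frac1{16\Lambda}\ge\frac1{20\Lambda}.$$

The sum of the singular values of a matrix is at most the sum of the norms of its columns. Hence $\sum_i\sigma_i\le GY_k$. By concavity, the first $r$ terms on the right of (4.3) add up to at most $r\ln(1+GY_k/r)$.

Let $\Pi$ be the orthogonal projection onto a subspace attaining $G_r$. As $\Pi Z$ has rank at most $r$, Weyl's inequality gives $\sigma_{r+i}(Z)\le\sigma_i(Z-\Pi Z)$. So the remaining terms add up to at most $\sum_{i>r}\sigma_i\le G_rY_k$. ∎

**Theorem 4.3:** Let $\varepsilon>0$. With probability one the algorithm stops and certifies accuracy $\varepsilon$. The expected number of executions of Step 2 is at most (1.1), with $\omega=W(U)$.

**Proof:** Let $K$ be the number of complete iterations and let $Y=\sup_kY_k$. By Lemma 4.1 and monotone convergence, $\mathbb E\,Y\le2\omega/\varepsilon$. By Lemma 4.2, for each $r$,

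$$K\le20\Lambda\,[\,r\ln(1+GY/r)+G_rY\,].$$

The right side is concave and nondecreasing in $Y$, and Step 2 is executed at most $K+1$ times. Jensen's inequality gives the result. ∎

With $\varepsilon=0$, no accuracy has to be chosen in advance, and the gap to the master problem closes linearly.

**Theorem 4.4:** Let $\varepsilon=0$ and $\Delta_k=w(M_k)-L(u_k)$, with $\Delta_k=0$ once the algorithm has stopped. Then for $k\ge1$,

$$\mathbb E\,\Delta_{k+1}\le27\sqrt\Lambda\;\omega G\,\exp\Big(-\frac{k}{40\rho\Lambda}\Big).$$

**Proof:** The sequence $\Delta_j$ is nonincreasing, and $P_j$ always contains $u_j$. Suppose that $\Delta_{k+1}>0$, so that iterations $1,\dots,k$ are complete.

For $j\le k$, let $\bar v$ solve (M1) for $M_{j+1}$. Then $L_{M_j}(\bar v)\ge w(M_{j+1})\ge L(u_j)$, so $\bar v\in P_j$. By (4.1) and (3.1),

$$q_j\Delta_{k+1}\le q_j\Delta_{j+1}\le q_j\,g_j\cdot(\bar v-z_j)=c_j\cdot B_j^{\top}(\bar v-z_j)\le\sqrt{2\pi}\,W_j.$$

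Put $\theta=k/(20\rho\Lambda)$. Lemma 4.2 with $r=\rho$ gives $Y_k\ge\rho(e^\theta-1)/G$. Consequently

$$\Delta_{k+1}\le\frac{\sqrt{2\pi}\,\nu G}{\rho\,(e^\theta-1)}\sum_{j=1}^k(1+\kappa)^{-j}W_j.$$

This is trivially true when $\Delta_{k+1}=0$ as well. By Lemma 4.1, the sum has expectation at most $k\omega=20\rho\Lambda\theta\omega$. The claim follows from $\theta/(e^\theta-1)\le e^{-\theta/2}$ and $20\sqrt{2\pi}\,\nu\Lambda\le27\sqrt\Lambda$. ∎

We now show that Theorem 4.3 is nearly sharp. The construction follows Nemirovsky and Yudin (1983), and the counting argument follows Braun, Guzmán and Pokutta (2017). We include the proof because the instances must be normalized Lagrangian duals.

**Theorem 4.5:** Let $J\ge1$ be an integer, $\gamma>0$, and $0<\varepsilon\le\gamma16^{-J}/(3m)$. Consider a possibly randomized method that learns about $X$ only from $x_0$ and from one arbitrary solution of each subproblem it poses. Suppose that, on every normalized problem with $m$ constraints and $G\le\gamma$, it returns $u\ge0$ with $L(u)\ge L^*-\varepsilon$ with probability at least $1/2$. Then in the worst case it poses at least $(mJ-1)/8$ subproblems in expectation.

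**Proof:** By scaling, take $\gamma=1$. Let $\tau_{ij}$, for $i\le m$ and $j\le J$, be independent uniform signs. Put $h=1/(4m)$, $t_j=4^{-j}h$ and $s_j=4^{1-j}$, so that $s_jt_j=16^{-j}/m$. Define

$$y_{i1}=d_1=h,\qquad y_{i,j+1}=y_{ij}+\tau_{ij}t_j,\qquad d_{j+1}=d_j+s_{j+1}t_j.$$

Let $X$ consist of $x_0$ and points $x_{ij}$ with

$$\ell(x_0,v)=\frac1m\Big(1-\sum_iv_i\Big),\qquad\ell(x_{ij},v)=d_j+\tau_{ij}s_j(v_i-y_{ij}).$$

Then $G\le1$. The function $p_{ij}(v)=d_j-s_j|v_i-y_{ij}|$ is a lower bound on $\ell(x_{ij},v)$. By the triangle inequality it is nondecreasing in $j$. As $p_{i1}(0)=0$, we have $L(0)\ge0$, so the problem is normalized.

Let $y^*=(y_{i,J+1})_{i\le m}$. Summing geometric series gives

$$\tau_{ij}(y^*_i-y_{ij})\ge\tfrac23t_j,\qquad d_J-d_j\le\tfrac4{15}s_jt_j.$$

Hence $\ell(x_{ij},y^*)\ge d_J+\frac25s_Jt_J$. The last quantity is less than $2h$, whereas $\ell(x_0,y^*)>2h$. Thus $L^*>d_J+\varepsilon$. An $\varepsilon$-optimal $u$ must therefore satisfy $\tau_{ij}(u_i-y_{ij})>0$ for all $i,j$, and so it determines all the signs.

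We answer subproblems while revealing the signs of each $i$ in the order of $j$. Given $v$, consider the first unrevealed sign of each $i$, and select the one with the least $p_{ij}(v)$. If there is none, or if a known element of $X$ has value at most $p_{ij}(v)$, return the best known element. It solves (S1). Otherwise reveal $\tau_{ij}$ and repeat.

With probability at least $1/2$, a revealed sign gives $\ell(x_{ij},v)=p_{ij}(v)$, which ends the repetition. So each subproblem reveals at most two signs in conditional expectation.

If two or more signs remain hidden at the end, the method succeeds with conditional probability at most $1/4$. Hence at least $mJ-1$ signs are revealed with probability at least $1/4$. The expected number of subproblems is therefore at least $(mJ-1)/8$. ∎

For $m\ge2$ and $\varepsilon\le G/(48m^2)$, it follows that (1.1) with $r=m$ is optimal on normalized problems up to a factor $O(\log m)$.

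Next suppose that $G_r\le(r+1)^{-s}$ for all $r$, with $s\ge0$ fixed. Choosing $r=\min\{m,\lfloor\varepsilon^{-1/(1+s)}\rfloor\}$ in (1.1) gives the bound $\tilde O(\varepsilon^{-1/(1+s)})$ of Section 1. Theorem 4.5 with $J=1$, $m=\lfloor(48\varepsilon)^{-1/(1+s)}\rfloor$ and $\gamma=m^{-s}$ shows that the exponent cannot be lowered.

The last result shows that the algorithm needs Step 3.

**Theorem 4.6:** For every $m\ge2$ there is a normalized problem with $|X|=3$, $\rho=2$, $G\le2m$, $L(0)=0$ and $L^*=1/(m+1)$ that has the following property. Run the algorithm with $a=1$, any $N$, $M_1=X$, $0\le\varepsilon\le2^{-m}/m$, and rule (i) or (ii). Then the iterate $u$ held after $k$ iterations satisfies

$$\mathbb E\,L(u)\le2^{3-m}\,k\,L^*.$$

**Proof:** Let the three functions $\ell(x,v)$ be

$$1-\sum_{i\le m}v_i,\qquad 1-\sum_{i<m}v_i-mv_m,\qquad v_m,$$

the first belonging to $x_0$. The stated values of $\rho$, $G$, $L(0)$ and $L^*$ are immediate.

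Put $\alpha=L(u_k)+\varepsilon$ and $\lambda=1-(m+1)\alpha\le1$, and let $e_i$ denote the unit vectors. If $P_k$ is nonempty, it is the convex hull of $\alpha e_m$, the points $\alpha e_m+\lambda e_i$ for $i<m$, and the apex $(\alpha+\lambda/m)e_m$.

For $\lambda>0$, the apex solves (DF2) only if $\xi_i\le\xi_m/m$ for all $i<m$. Log-concavity of the normal distribution function gives $1-Q(y)\le\frac12\exp(y\sqrt{2/\pi})$. So this event has probability at most $2^{1-m}e^{1/\pi}<3\cdot2^{-m}$.

Let $\zeta_k$ be the largest $m$-th coordinate among $0,z_1,\dots,z_k$, kept constant once the algorithm stops. The iterate $u_{k+1}$ is a convex combination of these points, so $L(u_{k+1})\le\zeta_k$. In the same way $\alpha\le\zeta_{k-1}+\varepsilon$. Therefore

$$\mathbb E\,[\zeta_k-\zeta_{k-1}]\le\varepsilon+3\cdot2^{-m}/m\le2^{3-m}L^*,$$

and summing over $k$ proves the claim. ∎

Without dilation, then, the algorithm needs $2^{m-4}$ iterations on this problem to close half of the gap in expectation. With dilation, Theorem 4.3 certifies any accuracy $\varepsilon\in(0,1)$ in $O(\log m\,\log(m/\varepsilon))$ expected iterations.

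Two limitations remain. At full rank our bound exceeds that of the center of gravity method by a factor of order $\log m$. Also, each iteration solves $O(m^2\log m)$ linear programs, so we obtain no improvement in running time over volumetric methods. We do not know whether the logarithm can be removed, or whether nearly $m$ linear programs per iteration would suffice.
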